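\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\ee}{\mathbf e}
\newcommand{\D}{\mathsf D}
\newcommand{\T}{\mathsf T}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Cert}{Cert}
\numberwithin{equation}{section}

\title{A Short Proof of the Log-Free Kikuchi Upper Bounds\\ for Random $k$XOR}
\author{Claude}
\date{Autonomous unpublished manuscript}

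\begin{document}
\maketitle

\begin{abstract}
Schmidhuber and Hastings proved that, at fixed arity $k\ge2$ and fixed bias $\rho$,
\[
 m\ \gtrsim\ \rho^{-2}n^{k/2}/\ell^{k/2-1}
\]
random clauses let a spectral algorithm detect and weakly recover a planted $k$XOR
assignment in time $n^{\ell+O_k(1)}$. With $\rho$ replaced by a fixed target
advantage, they also obtained strong refutation of random instances, with
sum-of-squares proofs of degree $O_k(\ell)$. We give a short, self-contained proof
of these upper bounds for all $\ell\le n/\log^4n$, a range that contains theirs.

All three tasks, at both parities of $k$, follow from one Khintchine-type inequality
for the Kikuchi matrices of hypergraphs whose small vertex sets span few edges. Its
proof adapts an orientation argument from the same authors' work on the hypergraph
Moore bound. The inequality admits matrix coefficients, so odd arity is handled by
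conditioning on half of the clauses. No walks are counted and no Kikuchi edges are
pruned.
\end{abstract}

\section{Introduction}\label{sec:intro}

A random system of noisy parity equations determines its planted solution long before
any known efficient algorithm can find it. Between these two thresholds, more
computation can make up for fewer equations. The same is true of refutation, where the
task is to certify that a system with random right-hand sides is far from satisfiable.

The Kikuchi hierarchy of Wein, El~Alaoui, and Moore~\cite{WEM} and
Hastings~\cite{Hastings} implements this exchange with matrices indexed by the
$\ell$-subsets of the $n$ variables. For equations on $k$ variables, the natural
sample size at level $\ell$ is
\begin{equation}\label{eq:scale}
 \D=\D_{k,\ell}:=\frac{n^{k/2}}{\ell^{k/2-1}} .
\end{equation}
For years, spectral analyses at growing $\ell$ needed additional logarithmic
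factors~\cite{RRS,WEM,GKM,HKM}. Schmidhuber and Hastings~\cite{SH} removed them for
detection, recovery, and refutation at every arity. Their proof is long, chiefly
because of the odd case. This paper gives a much shorter one.

\subsection{The difficulty, and how it is avoided}

Let $A_C$ be the Kikuchi matrix of a single even set $C$. For a randomly signed sum of
such matrices, the noncommutative Khintchine inequality~\cite{LP} loses the square root
of the log-dimension, about $\sqrt{\ell\log n}$. The scale \eqref{eq:scale} allows only
$\sqrt\ell$. The proof in~\cite{SH} gains the difference by counting closed walks while
averaging over both signs and supports. Since the normalization of the matrix also
depends on the supports, that count has to be organized branch by branch. At odd arity
each step uses two clauses. This calls for a second trace theorem, a pruned graph that
meets its hypotheses, and an account of what the pruning discards.

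We fix the supports first and ask one thing of them: sets of $O_k(\ell\log n)$ vertices
should span only linearly many supports. Under this hypothesis we show that, with high
probability over independent signs $\sigma_a$,
\begin{equation}\label{eq:intro}
 \pm\sum_a\sigma_a\,A_{C_a}\otimes B_a\ \preceq\
 O_k(\ell)\,\beta I+\frac2\beta\sum_aA_{C_a}^2\otimes B_a^2 .
\end{equation}
Here $\beta>0$ and the symmetric matrices $B_a$, of dimension at most $\binom n\ell$,
are arbitrary but chosen before the signs. The freedom in $B_a$ is what shortens the
proof. At odd arity we put all the partners of clause $a$ into $B_a$. The right side of
\eqref{eq:intro} has no term involving $\max_a\|B_a\|$, so a clause may have any number
of partners at a row, and there is nothing to prune.

\subsection{Contributions}

The arity $k\ge2$, the bias $\rho$, and the target advantage $\eps$ are fixed, and
$\ell\le n/\log^4n$.
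\begin{enumerate}
\item\emph{One inequality (Theorem~\ref{thm:trace}).} We prove \eqref{eq:intro} for
every family of supports with the sparsity property above. The proof takes about a page.
\item\emph{Inference (Theorem~\ref{thm:inference}).} We reprove
\cite[Theorem~2.2]{SH}: spectral detection and weak recovery from
$O_k(\rho^{-2}\D)$ clauses. For $k\ge3$ a final vote makes the recovery exact, up to
the global sign when $k$ is even.
\item\emph{Refutation (Theorem~\ref{thm:refutation}).} We reprove
\cite[Theorem~2.5]{SH}: two-sided strong refutation from $O_k(\eps^{-2}\D)$ clauses,
with exact evaluation and sum-of-squares proofs.
\end{enumerate}
Table~\ref{tab:compare} compares the two proofs. Apart from linear algebra and the
inequalities of Jensen and Markov, we use only Hall's theorem and the scalar Bernstein
inequality. We do not revisit the other results of~\cite{SH}: the lower bounds, the
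cleanup to a prescribed error, the extension to vanishing $\rho$ and $\eps$, the quantum
algorithm, and the transfer to other predicates.

\begin{table}[t]
\centering\small\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}l>{\raggedright\arraybackslash}p{0.44\textwidth}
>{\raggedright\arraybackslash}p{0.31\textwidth}@{}}
\toprule
Step & In \cite{SH} & Here\\
\midrule
Null bound & two trace theorems; excess and chronology counts; branch recursion
 & one union bound, one orientation\\
Odd arity & exact-two pruning; dummy candidates; capped completion; deficit estimate
 & conditioning on half of the clauses\\
Planted model & Poisson pools; copy-transfer lemma; a comparison for each parity
 & one symmetrization\\
Rounding & candidate list; clipped rounding; validation
 & signs of one eigenvector; a vote\\
\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs.}\label{tab:compare}
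\end{table}

\subsection{Related work}

\paragraph{The closest argument.}
Feige's hypergraph Moore bound was proved independently in~\cite{BKNPWmoore}
and~\cite{SHmoore}. The second proof lifts the Kikuchi graph by recording which
hyperedges have been used an odd number of times. It orients the lift using Hall's
theorem and bounds its norm by the arithmetic--geometric mean inequality. We take all
three steps from \cite[Section~2]{SHmoore}. In particular, Lemma~\ref{lem:orient} is
their orientation, with bounded-multiplicity representatives in place of distinct ones.
That paper treats unsigned scalar matrices of hypergraphs with no short even cover, and
gives a separate argument for odd arity. Our observations are that random signs and
small-set sparsity can replace the girth hypothesis, that the argument accepts matrix
coefficients, and that these coefficients dispose of odd arity. We phrase the lift as
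multiplication on low-degree polynomials, a viewpoint developed for Gaussian series
in~\cite{BKNPWfock}.

\paragraph{Other log-free results.}
Zhu, Ren, and Liu~\cite{ZRL} determine the sum-of-squares degree of random $k$XOR at
fixed accuracy, for $k\ge3$. Their upper bound reaches linear levels, which ours does
not; it uses the matrices and walk analysis of~\cite{SH}. Mao~\cite{Mao} gives a
non-spectral recovery algorithm based on color coding, and Babakhani et
al.~\cite{BFKCS} approach inference by enumerating hypergraph cycles. At constant level,
log-free refutation appears in~\cite{AOW,dOT}. Dense Gaussian Kikuchi matrices are
treated in~\cite{KX,BKNPWlimit}.

\paragraph{Standard ingredients.}
Normalizing by the degree plus a constant comes from~\cite{HKM}. The Cauchy--Schwarz
step for odd arity is standard~\cite{AOW,BM}, as is the use of two copies of the
variables~\cite{GKM,HKM} and decoupling by a random subset
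\cite[Section~6.1]{Vershynin}. Passing from a null bound to recovery by symmetrization
follows~\cite{BM,SH}; carrying a quadratic penalty through that step is the offset
method of~\cite{LRS}. Our inference matrix resembles a Bethe Hessian~\cite{SKZ}.
Rounding through a one-particle matrix follows~\cite{WEM,Hastings,SH}, and the final
vote is essentially that of~\cite{SH}.

\subsection{A guide to the paper}

Section~\ref{sec:results} states the theorems and Section~\ref{sec:overview} outlines
the proofs. Sections~\ref{sec:prelim} and~\ref{sec:trace} contain the common tools.
Section~\ref{sec:inference}, on inference, and Section~\ref{sec:refutation}, on
refutation, can then be read in either order.

\section{Model and main results}\label{sec:results}

An instance consists of $m$ clauses $(F_a,y_a)$, where the $F_a$ are independent uniform
$k$-subsets of $[n]$ and $y_a\in\{\pm1\}$. Write $x^F:=\prod_{i\in F}x_i$. In the
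\emph{null} model the $y_a$ are independent uniform signs, independent of the supports.
In the \emph{planted} model $y_a=\eta_a(x^\star)^{F_a}$ for a hidden
$x^\star\in\{\pm1\}^n$, where the $\eta_a$ are independent signs of mean $\rho$,
independent of the supports. \emph{Strong detection} means telling the two models apart
with error probability $o(1)$. The \emph{advantage} of $x\in\{\pm1\}^n$ is
\[
 V(x):=\frac1m\sum_{a=1}^my_ax^{F_a}.
\]
A \emph{sum-of-squares (SoS) proof} of $f\ge0$ writes $f$, modulo the relations
$x_i^2=1$, as a nonnegative rational combination of squares of rational polynomials.
Its degree is the largest degree of one of the squares.

We let $n\to\infty$ and assume
\begin{equation}\label{eq:range}
 1\le\ell\le n/\log^4n .
\end{equation}
For large $n$ this contains the range $\ell\log n\le n^{1-\delta}$ of~\cite{SH}, for
every fixed $\delta>0$. The algorithms are given $\ell$, and $\rho$ or $\eps$.

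\begin{theorem}[Detection and recovery]\label{thm:inference}
For every $k\ge2$ there is $C_k$ with the following property. Fix $\rho\in(0,1]$, let
$\ell$ satisfy \eqref{eq:range}, and let $m\ge C_k\rho^{-2}\D$. Then a spectral
algorithm with running time $n^{\ell+O_k(1)}$ achieves strong detection. In the planted
model, for every $x^\star$, it outputs $\widehat x\in\{\pm1\}^n$ such that, with
probability $1-o(1)$,
\[
 \begin{cases}
 |\ip{\widehat x}{x^\star}|\ge0.9n,&k=2,\\
 \widehat x=\pm x^\star,&k\ge4\text{ even},\\
 \widehat x=x^\star,&k\text{ odd}.
 \end{cases}
\]
\end{theorem}

\begin{theorem}[Two-sided strong refutation]\label{thm:refutation}
For every $k\ge2$ there is $C_k$ with the following property. Fix $\eps\in(0,1)$ and let
$\ell$ satisfy \eqref{eq:range}. There is an algorithm whose output $\Cert$ satisfies
$\Cert\ge\max_x|V(x)|$ on every input. In the null model with $m\ge C_k\eps^{-2}\D$, it
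satisfies $\Cert\le\eps$ with probability $1-o(1)$. The algorithm is deterministic for
even $k$. For odd $k$ it chooses a random root in each clause, and it is sound for every
choice. If $m=n^{O_k(1)}$, it uses $n^{O_k(\ell)}$ bit operations and also produces SoS
proofs of $\Cert\pm V\ge0$ of degree $O_k(\ell)$.
\end{theorem}

\section{Overview of the proofs}\label{sec:overview}

\paragraph{The inequality.}
Expand a vector-valued function of the signs in the monomials
$\sigma^M=\prod_{a\in M}\sigma_a$. Multiplying by the left side of \eqref{eq:intro} moves
the coefficients along the edges of a graph on pairs $(S,M)$, with $S$ a Kikuchi row.
We orient this graph with in-degree $O_k(\ell)$ and split each edge's contribution to
the quadratic form between its two ends. The heads produce the first term on the right
of \eqref{eq:intro} and the tails produce the second.

\paragraph{Odd arity.}
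Split each clause into a root $u_a$ and an even remainder $C_a$. Divide the clauses into
two groups, and let $B_u$ be the signed Kikuchi matrix of the remainders in the first
group that have root $u$. Given the first group, the sum
$\sum_ay_aA_{C_a}\otimes B_{u_a}$ over the second has exactly the form
\eqref{eq:intro}. Inference uses one such division, and refutation averages over all of
them.

\paragraph{Planted instances.}
Symmetrization turns \eqref{eq:intro} into $\pm(X-\E X)\preceq\Delta$, where $X$ is the
data matrix and $\Delta$ is computable from the input. Hence $X-\Delta\preceq\E X$. In
the null model $X-\Delta$ therefore has no positive eigenvalue. In the planted model we
show that its top eigenvalue is nearly that of $\E X$. Its top eigenvector then nearly
maximizes the form of $\E X$, which is enough for rounding.

\section{Preliminaries}\label{sec:prelim}

Put $r:=\lfloor k/2\rfloor$ and assume that $n$ is large. Our matrices have at most
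$n^{2\ell}$ rows, so we can build them and run dense linear algebra on them in time
$n^{c\ell+O_k(1)}$, for an absolute constant $c\ge1$. Working at level
$\max\{r,\lfloor\ell/c\rfloor\}$ reduces this to $n^{\ell+O_k(1)}$ and multiplies $\D$
by at most $(2c)^{k/2-1}$. We may thus assume $\ell\ge r$ and ignore the factor $c$.

We use Bernstein's inequality in the following form. If the $\xi_a\in[-1,1]$ are
independent and $\sum_a\E\xi_a^2\le v$, then
\begin{equation}\label{eq:bernstein}
 \bbP\Bigl\{\Bigl|\sum_a(\xi_a-\E\xi_a)\Bigr|\ge h\Bigr\}\le2\exp\Bigl(-\frac{h^2}{2v+2h}\Bigr).
\end{equation}
In particular, a binomial variable of mean $\mu$ exceeds $2\mu$ with probability at most
$2e^{-\mu/4}$.

\subsection{Slice operators and parameters}

Let $\Omega:=\binom{[n]}\ell$, $N:=|\Omega|$, and $\ee:=N^{-1/2}\1\in\R^\Omega$. For a
$2r$-set $C$, define $A_C(S,S'):=\1\{S\sd S'=C\}$ on $\Omega$. Call $C$ \emph{legal} at
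$S$ if $|S\cap C|=r$. Then $P_C:=A_C^2$ is the diagonal projector onto the rows at which
$C$ is legal. These rows make up a fraction
\[
 \theta:=\binom{2r}r\binom{n-2r}{\ell-r}\Big/\binom n\ell\ \asymp_k\ (\ell/n)^r
\]
of $\Omega$. For uniformly random $C$, symmetry gives $\E P_C=\theta I$ and
$\E A_C=\theta J$. Here $J$ is the symmetric stochastic matrix that exchanges $r$ random
elements of $S$ for $r$ random elements outside $S$.

Clauses will be processed in pools of size $s=\Theta(\D)$. Implied constants without a
subscript may depend on $k$, $\rho$, and $\eps$. From \eqref{eq:scale} and
\eqref{eq:range},
\begin{gather}
 s\theta\asymp_k(s/\D)\,\ell\quad(k\text{ even}),\qquad
 s\theta\asymp_k(s/\D)\sqrt{n\ell}\quad(k\text{ odd}),\label{eq:degree}\\
 s/n=\Omega(\log^2n)\quad(k\ge3),\qquad
 \ell\log n=o(s\theta)\ \text{ and }\ s\theta=o(n)\quad(k\text{ odd}).\label{eq:room}
\end{gather}
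Fix the parameters
\[
 K:=4k+16,\qquad\kappa:=(K+1)\ell,\qquad t:=\lceil(2\ell+k+1)\log n\rceil,
\]
so that $N^24^{-t}\le n^{-k-1}$. This section and the next use \eqref{eq:range} only in
the form $\ell=O(n/\log^4n)$. They therefore apply equally to a ground set of
$\lceil n/2\rceil$ variables.

\subsection{Two facts about random supports}

Call a sequence $C_1,\dots,C_s$ of $2r$-sets \emph{sparse} if every $W\subseteq[n]$ with
$|W|\le\ell+2rt$ contains $C_a$ for at most $K|W|$ indices $a$.

\begin{lemma}[Small sets]\label{lem:sparse}
A sequence of $s=O(\D)$ independent uniform $2r$-sets is sparse with probability at
least $1-n^{-k-1}$.
\end{lemma}
\begin{proof}
Let $1\le w\le\ell+2rt$ and $q:=w/n=O(\ell\log n/n)$. Uniformly in $w$,
\[
 nq^2/\ell=q^{1/2}\cdot O\bigl((\ell/n)^{1/2}\log^{3/2}n\bigr)=o(q^{1/2}).
\]
Since $s/n=O((n/\ell)^{r-1/2})$, it follows that
$(s/n)q^{2r-1}=O((nq^2/\ell)^{r-1/2})\le q^{1/4}$. A fixed $w$-set contains $C_a$ with
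probability at most $q^{2r}$. So the probability that some $w$-set contains $Kw$ members
of the sequence is at most
\[
 \binom nw\binom s{Kw}q^{2rKw}
 \le\Bigl(\frac eq\Bigr)^w\Bigl(\frac sn\,q^{2r-1}\Bigr)^{Kw}
 \le q^{(K/4-2)w}\le n^{-k-2}.
\]
We used $q\le1/e$, and $(w/n)^w\le1/n$ for $1\le w\le n/e$. Now sum over $w$.
\end{proof}

\begin{lemma}[Roots]\label{lem:roots}
Let $k$ be odd and $s=\Theta(\D)$. Let $(u_a,C_a)_{a\le s}$ be i.i.d., with $u_a$ uniform
on a set $R$ of size $\Theta(n)$. Suppose that, given $u_a$, the $2r$-set $C_a$ is legal
at each fixed row with probability at most $2\theta$. Put
$G_u:=\sum_{a:u_a=u}A_{C_a}$. Then, with probability $1-o(1)$,
\[
 \max_{u\in R}\#\{a:u_a=u\}\le\frac{2s}{|R|}
 \qquad\text{and}\qquad
 \sum_{u\in R}\|G_u\ee\|^2\le2s\theta .
\]
\end{lemma}
\begin{proof}
The first bound follows from \eqref{eq:bernstein}, \eqref{eq:room}, and a union bound.
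The second sum equals $\sum_{a,b:\,u_a=u_b}\ip{A_{C_a}\ee}{A_{C_b}\ee}$, and each inner
product is the fraction of rows at which both sets are legal. The terms with $a=b$ add
up to $s\theta$. The others are nonnegative, with total expectation at most
$s^2(2\theta)^2/|R|=o(s\theta)$ by \eqref{eq:room}. Apply Markov's inequality.
\end{proof}

\subsection{From an eigenvector to signs}

View a unit vector $v\in\R^\Omega\otimes\R^p$ as a map $\Omega\to\R^p$. Its
\emph{one-particle matrix} is
\[
 \varrho(v)_{ij}:=\frac1\ell\sum_{|S'|=\ell-1,\ i,j\notin S'}
 \ip{v(S'\cup\{i\})}{v(S'\cup\{j\})}\qquad(i,j\in[n]).
\]
This is a Gram matrix of trace one.

\begin{lemma}[Rounding]\label{lem:round}
Suppose $\ip v{(J\otimes Y)v}\ge0.99$ for some symmetric $Y$ with $\|Y\|\le1$. Then the
top eigenvector of $\varrho(v)$, or its negative, has at least $0.95n$ positive
coordinates.
\end{lemma}
\begin{proof}
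Let $S_0\in\Omega$ be uniform, and obtain $S_{j+1}$ from $S_j$ by deleting a random
element. Let $\Pi_j$ be the transition matrix that passes from $S_0$ to $S_j$ and then to
a uniform $\ell$-set containing $S_j$. For $f\in\R^\Omega$ we have
$\ip f{\Pi_jf}=N\,\E\bigl[\E[f(S_0)\mid S_j]^2\bigr]$, so Jensen's inequality gives
$0\preceq\Pi_r\preceq\Pi_1$. A step of $\Pi_r$ restores a deleted element with
probability at most $r^2/(n-\ell)$, and otherwise it is a step of $J$. The symmetric
matrix $\Pi_r-J$ thus has absolute row sums $o(1)$, and hence norm $o(1)$. Since
$\Pi_r\otimes Y\preceq\Pi_r\otimes I\preceq\Pi_1\otimes I$,
\[
 0.99-o(1)\le\ip v{(\Pi_1\otimes I)v}
 =\frac{\sum_{|S'|=\ell-1}\bigl\|\sum_{i\notin S'}v(S'\cup\{i\})\bigr\|^2}{\ell(n-\ell+1)}
 =\frac{\1^\T\varrho(v)\1}{n-\ell+1}.
\]
So $b:=n^{-1/2}\1$ satisfies $b^\T\varrho(v)b\ge0.98$. As the trace is one, all
eigenvalues but the largest are at most $0.02$. The top unit eigenvector $w$ therefore
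has $\ip wb^2\ge0.96$, and $\|w-b\|^2<0.05$ after a change of sign. Each coordinate with
$w_i\le0$ contributes at least $1/n$ to this squared distance.
\end{proof}

\section{A Khintchine inequality for sparse Kikuchi operators}\label{sec:trace}

\subsection{The lifted graph and its orientation}

Fix a sparse sequence $C_1,\dots,C_s$. The \emph{lifted graph} has as vertices the pairs
$(S,M)$ with $S\in\Omega$, $M\subseteq[s]$, and $|M|\le t$. Whenever $C_a$ is legal at
$S$, $a\notin M$, and $|M|<t$, an edge labeled $a$ joins $(S,M)$ to
$(S\sd C_a,M\cup\{a\})$. The edges at a vertex have distinct labels. The following
orientation is adapted from \cite[Section~2.3]{SHmoore}.

\begin{lemma}\label{lem:orient}
The lifted graph has an orientation in which every in-degree is at most $\kappa$.
\end{lemma}
\begin{proof}
The \emph{window} of $(S,M)$ is $W(S,M):=S\cup\bigcup_{a\in M}C_a$; it has at most
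$\ell+2rt$ elements. By sparsity, any $j$ members of the sequence that lie in a window
$W$ cover at least $j/K$ points. Apply Hall's theorem with $K$ copies of each point. It
gives a representative $\phi_W(a)\in C_a$ for every $a$ with $C_a\subseteq W$, such that
no point is used more than $K$ times. Fix one such map for each window.

Consider the edge joining $(S,M)$ to $(S\sd C_a,M\cup\{a\})$, and let $W:=W(S,M)$. The
second endpoint has window $W\cup C_a$.
\begin{enumerate}
\item[(i)] If some $i\in C_a$ lies outside $W$, direct the edge to the second endpoint.
Then $i\in S\sd C_a$, and $a$ is the only index in $M\cup\{a\}$ whose set contains $i$.
\item[(ii)] Otherwise both endpoints have window $W$. Exactly one of their two rows
contains $i:=\phi_W(a)$. Direct the edge to that endpoint.
\end{enumerate}
In both cases $i$ lies in the row of the head. Given the head, there are $\ell$ choices
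for $i$, and each leaves at most one label of type (i) and $K$ labels of type (ii).
\end{proof}

\subsection{The trace theorem}

\begin{theorem}\label{thm:trace}
Let $C_1,\dots,C_s$ be sparse, let $B_1,\dots,B_s$ be real symmetric $p\times p$
matrices, and put $T_a:=A_{C_a}\otimes B_a$. Let $\beta>0$, and let $\Gamma$ be a fixed
symmetric matrix with
\[
 \Gamma\succeq\kappa\beta I+\beta^{-1}\sum_aT_a^2 .
\]
If $X:=\sum_a\sigma_aT_a$ with independent uniform signs $\sigma_a$, then
\[
 \E\Tr\bigl(\Gamma^{-1/2}X\Gamma^{-1/2}\bigr)^{2t}\le Np .
\]
In particular, if $p\le N$, then $\pm X\preceq2\Gamma$ with probability at least
$1-n^{-k-1}$.
\end{theorem}
\begin{proof}
Let $\mathcal P$ be the space of functions $f:\{\pm1\}^s\to\R^\Omega\otimes\R^p$ of
degree at most $t$, with inner product $\E\ip fg$. Write $f(S,M)\in\R^p$ for the
coefficient of $\sigma^M$ in row $S$. Since $\sigma_a\sigma^M=\sigma^{M\sd\{a\}}$,
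\[
 \E\ip f{Xf}=2\sum_{\xi\to\zeta}\ip{f(\zeta)}{B_af(\xi)},
\]
where the sum runs over the edges oriented by Lemma~\ref{lem:orient} and $a$ is the label
of the edge. Bound each term using
\[
 2|\ip{f(\zeta)}{B_af(\xi)}|\le\beta\|f(\zeta)\|^2+\beta^{-1}\|B_af(\xi)\|^2 .
\]
A vertex $(S,M)$ is the head of at most $\kappa$ edges. The edges leaving it have
distinct labels $a$, each with $C_a$ legal at $S$. As $T_a^2=P_{C_a}\otimes B_a^2$, we
obtain
\[
 |\E\ip f{Xf}|\le\sum_{(S,M)}\Bigl(\kappa\beta\|f(S,M)\|^2
 +\beta^{-1}\!\!\sum_{a:\,|S\cap C_a|=r}\!\!\|B_af(S,M)\|^2\Bigr)\le\E\ip f{\Gamma f}.
\]

Put $\widetilde X:=\Gamma^{-1/2}X\Gamma^{-1/2}$. The constant matrix $\Gamma^{-1/2}$
preserves $\mathcal P$. By the last display, multiplication by $\widetilde X$ followed by
orthogonal projection onto $\mathcal P$ is therefore a self-adjoint contraction of
$\mathcal P$. Apply it $t$ times to a constant unit vector $g$. The degree never exceeds
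$t$, so the projections do nothing, and $\E\|\widetilde X^tg\|^2\le1$. Summing over an
orthonormal basis gives the trace bound. Finally,
$\bbP\{\|\widetilde X\|>2\}\le Np\,4^{-t}$ by Markov's inequality.
\end{proof}

\subsection{Summands with nonzero mean}

\begin{corollary}\label{cor:center}
Let $(C_a,B_a)_{a\le s}$ be i.i.d., where $s=O(\D)$, $C_a$ is a uniform $2r$-set, and
$B_a$ is a symmetric $p\times p$ matrix with $p\le N$ and $\|B_a\|\le s$. For $\beta>0$
put
\begin{equation}\label{eq:Delta}
 T_a:=A_{C_a}\otimes B_a,\quad X:=\sum_aT_a,\quad\Lambda:=\sum_aT_a^2,\quad
 \Delta:=(4\kappa\beta+1)I+\frac2\beta(\Lambda+\E\Lambda).
\end{equation}
Then $\pm(X-\E X)\preceq\Delta$ with probability $1-O(1/n)$, uniformly in $\beta$ and in
the law of the $B_a$.
\end{corollary}
\begin{proof}
The function $\Phi(Y):=\max\{0,\lambda_{\max}(Y)\}$ is convex and subadditive. Let
$\Gamma:=\kappa\beta I+\Lambda/\beta$, and let primes denote an independent copy of the
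sample. Exchanging $T_a$ with $T_a'$ changes neither the joint law nor $\Gamma+\Gamma'$.
With independent uniform signs $\sigma_a$, Jensen's inequality thus gives
\begin{align*}
 \E\Phi(X-\E X-2\Gamma-2\E\Gamma)
 &\le\E\Phi(X-X'-2\Gamma-2\Gamma')\\
 &=\E\Phi\Bigl(\sum_a\sigma_a(T_a-T_a')-2\Gamma-2\Gamma'\Bigr)
 \le2\,\E\Phi\Bigl(\sum_a\sigma_aT_a-2\Gamma\Bigr).
\end{align*}
The last random variable is always at most $s^2=O(n^k)$. By Lemma~\ref{lem:sparse} and
Theorem~\ref{thm:trace}, it vanishes outside an event of probability $2n^{-k-1}$. Its
expectation is therefore $O(1/n)$. Since $\Delta=2\Gamma+2\E\Gamma+I$, Markov's
inequality proves the bound on $X-\E X$. For the other sign, replace $B_a$ by $-B_a$.
\end{proof}

\section{Inference: one argument for both parities}\label{sec:inference}

\subsection{The matrix}

Let $s:=\lceil C\rho^{-2}\D\rceil$, where $C=C(k)$ is chosen below.

\emph{Even $k$.} Let $U:=[n]$, take the first $s$ clauses, and set
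\[
 T_a:=y_aA_{F_a},\qquad\tau:=\rho,\qquad d:=s\theta .
\]

\emph{Odd $k$.} Split $[n]$ into a set $U$ of size $\lceil n/2\rceil$ and its complement
$R$, and build all slice operators over $U$. Keep the clauses of the form
$F_a=\{u_a\}\cup C_a$ with $u_a\in R$ and $C_a\subseteq U$. Each clause has this form
with probability $\Omega_k(1)$. So with probability $1-o(1)$ the first $O_k(s)$ clauses
supply two pools of $s$ kept clauses each; otherwise the algorithm answers arbitrarily.
Given which clauses are kept, the pairs $(u_a,C_a)$ are independent and uniform on
$R\times\binom U{2r}$. Index the first pool by $b$ and the second by $a$, and set
\[
 B_u:=\sum_{b:\,u_b=u}y_bA_{C_b},\qquad T_a:=y_aA_{C_a}\otimes B_{u_a},\qquad
 \tau:=\rho^2,\qquad d:=\frac{(s\theta)^2}{|R|}.
\]
For odd $k$, the expectations $\E X$ and $\E\Lambda$ below are conditional on the first
pool.

In both cases let $\beta:=10^4/\tau$. By \eqref{eq:degree}, we can choose $C$, depending
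only on $k$, so that $d\ge5\kappa\beta^2$. Define $X$, $\Lambda$, and $\Delta$ from the
$T_a$ as in \eqref{eq:Delta}. The algorithm works with
\[
 H:=X-\Delta .
\]
It can compute this matrix, because $\E\Lambda$ is the same in the null and planted
models: it equals $s\theta I$ for even $k$, and $s\theta I\otimes|R|^{-1}\sum_uB_u^2$ for
odd $k$.

\subsection{Detection and weak recovery}

We may assume in the analysis that $x^\star=\1$. Indeed, $Z:=\diag((x^\star)^S)$
satisfies $ZA_CZ=(x^\star)^CA_C$. Conjugation by $Z$ for even $k$, or by $Z\otimes Z$ for
odd $k$, therefore turns $H$ into the matrix built from the labels $\eta_a$; in the odd
case the two factors $x^\star_{u_a}$ cancel. The same change of basis multiplies
$\varrho(v)_{ij}$ by $x_i^\star x_j^\star$.

\begin{proposition}\label{prop:inference}
Put $\mathcal J:=J$ for even $k$ and $\mathcal J:=J\otimes J$ for odd $k$. Each of the
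following holds with probability $1-o(1)$.
\begin{enumerate}
\item In the null model, $H\preceq0$.
\item In the planted model with $x^\star=\1$, we have $\lambda_{\max}(H)\ge0.997\tau d$,
and every unit vector $v$ with $\ip v{Hv}\ge0.995\tau d$ satisfies
$\ip v{\mathcal Jv}\ge0.99$.
\end{enumerate}
\end{proposition}
\begin{proof}
Apply Corollary~\ref{cor:center} with the coefficients $y_a$ for even $k$, and
$y_aB_{u_a}$ for odd $k$. In either model, with probability $1-o(1)$,
\begin{equation}\label{eq:sandwich}
 \E X-2\Delta\ \preceq\ H\ \preceq\ \E X .
\end{equation}
In the null model $\E X=0$, which proves (1).

\emph{The planted mean.} We claim that, with probability $1-o(1)$,
\begin{equation}\label{eq:mean}
 \|\E X-\tau d\,\mathcal J\|=o(\tau d).
\end{equation}
For even $k$ the difference is zero. For odd $k$, the independence of $\eta_a$, $u_a$,
and $C_a$ gives
\[
 \E X=\frac{\rho s\theta}{|R|}\,J\otimes\sum_b\eta_bA_{C_b}.
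\]
The diagonal entries of $\sum_bP_{C_b}$ are binomial with mean $s\theta$, and
$\log N=o(s\theta)$ by \eqref{eq:room}. With probability $1-o(1)$ they are therefore all
at most $2s\theta$. Now apply Corollary~\ref{cor:center} to the first pool, with scalar
coefficients $\eta_b$ and with $\sqrt{s\theta/\kappa}$ in place of $\beta$. It gives
\[
 \Bigl\|\sum_b\eta_bA_{C_b}-\rho s\theta J\Bigr\|\le10\sqrt{\kappa s\theta}+1=o(s\theta),
\]
and \eqref{eq:mean} follows.

\emph{A test vector.} Let $\psi:=\ee$ for even $k$ and $\psi:=\ee\otimes\ee$ for odd $k$,
so that $\mathcal J\psi=\psi$. For even $k$, $\ip\psi{(\Lambda+\E\Lambda)\psi}=2d$. For
odd $k$, use the first bound of Lemma~\ref{lem:roots} on the second pool and the second
bound on the first pool. Since $\|B_u\ee\|\le\|G_u\ee\|$, with probability $1-o(1)$,
\[
 \ip\psi{(\Lambda+\E\Lambda)\psi}
 =\theta\sum_a\|B_{u_a}\ee\|^2+\frac{s\theta}{|R|}\sum_u\|B_u\ee\|^2
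 \le\frac{3s\theta}{|R|}\cdot2s\theta=6d .
\]
In both cases $\ip\psi{\Delta\psi}\le5\kappa\beta+12d/\beta\le13d/\beta=0.0013\tau d$.
By \eqref{eq:mean} and the left half of \eqref{eq:sandwich},
$\ip\psi{H\psi}\ge(0.9974-o(1))\tau d$. By \eqref{eq:mean} and the right half,
$\ip v{\mathcal Jv}\ge0.995-o(1)$ for every $v$ as in the statement.
\end{proof}

\subsection{Proof of the inference theorem}

\begin{proof}[Proof of Theorem~\ref{thm:inference}]
Compute a unit vector $v$ with $\ip v{Hv}\ge\lambda_{\max}(H)-0.002\tau d$, and report
``planted'' if $\ip v{Hv}>\tau d/2$. By Proposition~\ref{prop:inference}, this is strong
detection.

Let $\widetilde x\in\{\pm1\}^U$ be the sign vector of the top eigenvector of
$\varrho(v)$. In the planted model, Proposition~\ref{prop:inference} and
Lemma~\ref{lem:round} give $|\sum_{i\in U}\widetilde x_ix_i^\star|\ge0.9|U|$ with
probability $1-o(1)$. For $k=2$, output $\widetilde x$.

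For $k\ge3$, extend $\widetilde x$ by zero outside $U$. Then
$q:=\ip{\widetilde x}{x^\star}/n$ satisfies $|q|\ge0.45$. Take $s$ fresh clauses and
output
\[
 \widehat x_i:=\sign\sum_{a:\,i\in F_a}y_a\,\widetilde x^{F_a\setminus\{i\}},
\]
breaking ties arbitrarily. Condition on $\widetilde x$, fix $i$, and put
$\xi_a:=\1\{i\in F_a\}\,x_i^\star y_a\widetilde x^{F_a\setminus\{i\}}$. Given $i\in F_a$,
the other elements of $F_a$, in random order, are within total variation distance
$O_k(1/n)$ of independent uniform indices. Hence
\[
 \E\xi_a=\frac{k\rho}n\bigl(q^{k-1}+O_k(1/n)\bigr),\qquad\E\xi_a^2\le\frac kn .
\]
By \eqref{eq:bernstein}, the sum $\sum_a\xi_a$ has the sign of $q^{k-1}$ except with
probability $2\exp(-\Omega_k(\rho^2s/n))$. This is $o(1/n)$ by \eqref{eq:room}. A union
bound gives $\widehat x=\sign(q)^{k-1}x^\star$ with probability $1-o(1)$, as required at
both parities.

The algorithm reads $O_k(s)=O_k(\rho^{-2}\D)$ clauses. Its running time was bounded at
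the start of Section~\ref{sec:prelim}.
\end{proof}

\section{Refutation: certificates without pruning}\label{sec:refutation}

Decreasing $\eps$ by a factor of at most two, assume that it is rational. Let
$s_0:=\lceil C\eps^{-2}\D\rceil$, with $C=C(k)$ large. We first treat a block of $s$
clauses with $s_0\le s\le2s_0$, and write $V$ for the advantage on that block. For
$x\in\{\pm1\}^n$ put $z:=(x^S)_{S\in\Omega}$, so that
\begin{equation}\label{eq:z}
 z^\T A_Fz=N\theta\,x^F\qquad\text{for every $2r$-set }F.
\end{equation}

\subsection{Even arity}

Let $\beta:=8/\eps$. By \eqref{eq:degree} we may choose $C$ so that
$s\theta\ge\kappa\beta^2$. Define
\[
 X:=\sum_ay_aA_{F_a},\qquad\Gamma:=\kappa\beta I+\beta^{-1}\sum_aP_{F_a}.
\]
Say that the block \emph{passes} if $2\Gamma\pm X\succeq0$.

\begin{proposition}\label{prop:even}
A block that passes has $\max_x|V(x)|\le\eps/2$. A null block passes with probability
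$1-o(1)$.
\end{proposition}
\begin{proof}
The matrix $\Gamma$ is diagonal, so $z^\T\Gamma z=\Tr\Gamma$. If the block passes, then
by \eqref{eq:z},
\[
 Ns\theta\,|V(x)|=|z^\T Xz|\le2\Tr\Gamma=2N(\kappa\beta+s\theta/\beta)\le4Ns\theta/\beta .
\]
The second claim follows from Lemma~\ref{lem:sparse} and Theorem~\ref{thm:trace} with
$B_a=1$.
\end{proof}

\subsection{Odd arity}

Choose a root $u_a\in F_a$ uniformly and independently in each clause, and let
$C_a:=F_a\setminus\{u_a\}$. Let $\beta:=200/\eps^2$ and $d:=(s\theta)^2/n$. By
\eqref{eq:degree} and $\D\ge n$, we may choose $C$ so that $d\ge\kappa\beta^2$ and
$n/s\le\eps^2/20$. With $G_u:=\sum_{a:u_a=u}A_{C_a}$ and $D_u:=\diag(G_u^2\1)$, define
\[
 X:=\sum_{a\ne b,\ u_a=u_b}y_ay_b\,A_{C_a}\otimes A_{C_b},\qquad
 \Gamma:=\kappa\beta I+\beta^{-1}\sum_aP_{C_a}\otimes D_{u_a}.
\]
The first sum is over ordered pairs. The matrix $\Gamma$ is diagonal and does not depend
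on the labels. Say that the block \emph{passes} if $8\Gamma-X\succeq0$ and
$\Tr\Gamma\le5N^2d/\beta$.

\begin{proposition}\label{prop:odd}
For every choice of roots, a block that passes has $\max_x|V(x)|\le\eps/2$. A null block
passes with probability $1-o(1)$.
\end{proposition}
\begin{proof}
\emph{Soundness.} Put $g_u:=\sum_{a:u_a=u}y_ax^{F_a}$, so that $sV=\sum_ug_u$. The root
cancels in each term of $g_u^2$. By Cauchy--Schwarz and \eqref{eq:z}, a block that passes
satisfies
\begin{equation}\label{eq:odd}
 V^2\le\frac n{s^2}\sum_ug_u^2
 =\frac ns+\frac{(z\otimes z)^\T X(z\otimes z)}{N^2d}
 \le\frac ns+\frac{8\Tr\Gamma}{N^2d}
 \le\frac{\eps^2}{20}+\frac{40}\beta=\frac{\eps^2}4 .
\end{equation}

\emph{The trace.} The root $u_a$ is uniform on $[n]$. Given $u_a$, the set $C_a$ is
uniform among the $2r$-sets that avoid it, so it is legal at a fixed row with probability
at most $\theta/(1-2r/n)\le2\theta$. By Lemma~\ref{lem:roots}, with probability $1-o(1)$,
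\[
 \frac{\Tr\Gamma}{N^2}=\kappa\beta+\frac\theta\beta\sum_a\|G_{u_a}\ee\|^2
 \le\kappa\beta+\frac\theta\beta\cdot\frac{2s}n\cdot2s\theta\le\frac{5d}\beta .
\]

\emph{The matrix inequality.} The $C_a$ are independent uniform $2r$-sets, so they are
sparse with probability $1-o(1)$. Fix supports and roots for which they are sparse. For
$L\subseteq[s]$ put
\[
 B_u^L:=\sum_{b\notin L,\ u_b=u}y_bA_{C_b},\qquad
 X_L:=\sum_{a\in L}y_a\,A_{C_a}\otimes B^L_{u_a}.
\]
For uniformly random $L$ and $a\ne b$, the event that $a\in L$ and $b\notin L$ has
probability $1/4$. Hence $X=4\E_LX_L$.

The symmetric matrix $(B_u^L)^2$ is bounded entrywise in absolute value by $G_u^2$, so
$(B_u^L)^2\preceq D_u$ by diagonal dominance. Thus, once $L$ and $(y_b)_{b\notin L}$ are
fixed, Theorem~\ref{thm:trace} applies to $X_L$ with the signs $(y_a)_{a\in L}$, with
$p=N$, and with our $\Gamma$. By Jensen's inequality,
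\[
 \E_y\|\Gamma^{-1/2}X\Gamma^{-1/2}\|^{2t}
 \le4^{2t}\,\E_L\E_y\|\Gamma^{-1/2}X_L\Gamma^{-1/2}\|^{2t}\le4^{2t}N^2 .
\]
By Markov's inequality, the norm on the left exceeds $8$ with probability at most
$N^24^{-t}=o(1)$.
\end{proof}

\subsection{Exact evaluation and proof of the refutation theorem}

\begin{proof}[Proof of Theorem~\ref{thm:refutation}]
If $m<s_0$, treat the input as one block that fails. Otherwise cut it into consecutive
blocks with sizes in $[s_0,2s_0]$. Give a block the value $\eps/2$ if it passes and $1$
if it fails. Let $\Cert$ be the average of these values, weighted by block size.
Propositions~\ref{prop:even} and~\ref{prop:odd} give soundness on every input. In the
null model with $m\ge s_0$, each block fails with probability $o(1)$, uniformly in its
size. By Markov's inequality, with probability $1-o(1)$ the failing blocks have total
weight at most $\eps/2$, and then $\Cert\le\eps$.

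All the tests involve rational data. Symmetric Gaussian elimination decides whether a
rational symmetric matrix is positive semidefinite and, if it is, writes it as
$\sum_jc_jw_jw_j^\T$ with rational $c_j\ge0$ and rational vectors $w_j$. This takes
polynomially many bit operations, since the intermediate entries are ratios of
minors~\cite{Bareiss}. For $m=n^{O_k(1)}$ the total is $n^{O_k(\ell)}$.

It remains to give SoS proofs for each block and take their weighted average. Work modulo
$x_i^2=1$. On a failing block, average the identities
$1\pm y_ax^{F_a}=\frac12(1\pm y_ax^{F_a})^2$. On a passing block with $k$ even, the
factorization of $2\Gamma\pm X$ writes $2\Tr\Gamma\pm Ns\theta V$ as
$\sum_jc_j(w_j^\T z)^2$. This proves $\eps/2\pm V\ge0$ in degree $2\ell$. On a passing
block with $k$ odd, the first inequality in \eqref{eq:odd} is certified by
\[
 n\sum_ug_u^2-\Bigl(\sum_ug_u\Bigr)^2=\sum_{u<u'}(g_u-g_{u'})^2 .
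\]
The second is certified by the factorization of $8\Gamma-X$, and the third compares
constants. This proves $\eps^2/4-V^2\ge0$ in degree $\max\{2k,4\ell\}$. We finish with
\[
 \eps\,(\eps/2\pm V)=(\eps/2\pm V)^2+(\eps^2/4-V^2).\qedhere
\]
\end{proof}

\section{Discussion and open problems}

\paragraph{Arbitrary supports.}
Theorem~\ref{thm:trace} needs no randomness in the supports, so
Proposition~\ref{prop:even} holds for every sparse block with uniformly random labels. An
arbitrary hypergraph may have dense windows. We do not know how to treat them in time
$n^{O(\ell)}$ without the logarithmic loss of the semirandom bounds in~\cite{GKM,HKM}.

\paragraph{Vanishing bias.}
Fixed $\rho$ and $\eps$ enter our proofs mainly through the assumption $s=\Theta(\D)$ in
Lemmas~\ref{lem:sparse} and~\ref{lem:roots}. Theorem~\ref{thm:trace} itself places no
limit on the number of clauses that share a root and a row. It may therefore be useful in
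the regime of very small bias at odd arity, which is left open in~\cite{SH}.

\end{document}
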